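# Admissibility of Bayes loss estimators without smoothness of the prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating, under squared error, the quadratic loss of the posterior mean of a normal mean vector. For any prior $G$ of at most exponential growth, smooth or not, we show that the posterior expected loss is admissible whenever a second-order capacity vanishes. For such priors it suffices that $\int^\infty r^3\,dr/G(|\theta|\le r)=\infty$. This removes one of the two conditions in a theorem of Lele and weakens the other. The capacity condition is also necessary when the prior has separated support and its marginal varies subexponentially. In dimensions other than two we obtain an exact integral test for all priors whose marginal is comparable to a doubling radial function. In dimension two we give a smooth prior whose loss estimator is admissible but becomes inadmissible when the prior is rounded to a grid, although the associated differential inequality has no nonzero solution.

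*Key words and phrases.* Admissibility, loss estimator, Blyth's method, capacity, discrete priors.

## 1. Introduction

The natural report of accuracy to accompany a Bayes estimate is its posterior expected loss. When the prior is improper, this report can be inadmissible. We study which features of the prior decide the matter in the Gaussian problem.

Let $X\sim N_p(\theta,I)$, where $\theta$ ranges over all of $\mathbb R^p$. Write $\varphi_t$ for the $N_p(0,tI)$ density, $\varphi=\varphi_1$, and $B_r$ for the closed ball of radius $r$ about the origin. A prior is a nonzero, locally finite Borel measure $G$. We assume at most exponential growth, that is,
$$\int e^{-a|\theta|}\,G(d\theta)<\infty\quad\text{for some }a>0. \tag{1.1}$$
The marginal is $m=\varphi*G$, and $E[\,\cdot\mid x]$ denotes posterior expectation. Put
$$\delta(x)=E[\theta\mid x],\qquad L=L(x,\theta)=|\delta(x)-\theta|^2,\qquad \gamma_G(x)=E[L\mid x].$$
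The point estimator $\delta$ is held fixed, and an estimator $\gamma$ of $L$ has risk $R(\gamma,\theta)=E_\theta(\gamma(X)-L)^2$. It is admissible if no other estimator has a risk that is nowhere larger and somewhere smaller. By convexity, randomized estimators can be ignored. When several priors are compared, each loss estimator refers to the posterior mean of its own prior.

For the flat prior, Johnstone (1988) showed that $\gamma_G\equiv p$ is admissible exactly when $p\le4$. The closest work to ours is Lele (1993), which adapts the method of Brown and Hwang (1982). Her Theorem 2.1 gives admissibility for a smooth prior density $g$ satisfying the flatness condition
$$\int\frac{(\Delta g)^2}{g}\,d\theta+\int\frac{|\nabla g|^4}{g^3}\,d\theta<\infty \tag{1.2}$$
and the growth condition
$$\int_{|\theta|>2}\frac{G(d\theta)}{|\theta|^4\log^2|\theta|}<\infty. \tag{1.3}$$

Later work has mostly concerned inadmissibility; see the survey of Fourdrinier and Wells (2012). In particular, Fourdrinier and Strawderman (2003) improve on $\gamma_G$ by corrections $v/m$, where $v$ solves
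$$2\Delta v\ge v^2/m. \tag{1.4}$$
In point estimation, Brown (1971) proved that when $\nabla\log m$ is bounded, admissibility is equivalent to the vanishing of a first-order capacity with weight $m$. It therefore depends only on the order of magnitude of $m$; see also Roshka (2026). This result and the heuristics of Brown (1979) suggest that $\gamma_G$ should be admissible exactly when (1.4) has no nonzero solution.

In Section 2.1 we show that, under (1.1) alone, the vanishing of a capacity involving the full Hessian implies admissibility. As a consequence, (1.2) can be dropped and (1.3) can be relaxed to (1.1) together with
$$\int^\infty\frac{r^3\,dr}{G(B_r)}=\infty. \tag{1.5}$$
In Section 2.2 we prove that the capacity condition is necessary for priors with separated support and subexponentially varying marginal. Section 3 gives an integral test for marginals of doubling radial order. It also shows, by an example in the plane, that the criterion suggested by (1.4) is false in general.

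The integral in (1.5) is known from Liouville theorems for $-\Delta u\ge u^2$ on manifolds and graphs [Grigor'yan, Sun and Verbitsky (2020); Gu, Hao, Huang and Sun (2026); Qin and Sun (2026)]. Our use of powers of a cutoff follows the test function method of Mitidieri and Pohozaev (2001). The example in Section 3 shows that a Liouville theorem for (1.4) does not by itself yield admissibility.

## 2. A capacity criterion for admissibility

Throughout, $C$ and $c$ are positive constants that may change from line to line. We write $f\asymp g$ when $cg\le f\le Cg$, and $Z=X-\theta$.

A *cutoff* is a smooth, compactly supported function with values in $[0,1]$. For a positive weight $w$ let
$$\mathcal E_w(\psi)=\int\big(|\nabla^2\psi|^2+|\nabla\psi|^4\big)\,w\,dx,$$
where $\nabla^2\psi$ is the Hessian matrix. We say that $w$ has *zero capacity* if, for every $R$, there are cutoffs equal to $1$ on $B_R$ with $\mathcal E_w(\psi)$ arbitrarily small. This property is unchanged when $w$ is replaced by a comparable weight.

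Let
$$T(x)=E\big[|\theta-x|^2\mid x\big]=\gamma_G(x)+|\delta(x)-x|^2.$$
If $E_\theta h^2<\infty$, the change in risk caused by a correction $h$ is
$$D(\theta,h)=R(\gamma_G+h,\theta)-R(\gamma_G,\theta)=E_\theta h^2-2E_\theta[h(L-\gamma_G)].$$

**Lemma 2.1.** *Under (1.1), $T(x)\le C(1+|x|^2)$, so $\gamma_G$ has finite risk. Moreover,*
$$\Delta_x\frac{\varphi(x-\theta)}{m(x)}=(L-\gamma_G)\frac{\varphi(x-\theta)}{m(x)}. \tag{2.1}$$
*If $J$ is a finite, compactly supported measure, $f=(\varphi*J)/m$ and $\int E_\theta h^2\,J(d\theta)<\infty$, then*
$$\int D(\theta,h)\,J(d\theta)=\int m\,(h^2f-2h\Delta f)\,dx. \tag{2.2}$$

*Proof.* By Jensen's inequality and (1.1),
$$e^{T(x)/4}\le \frac{C}{m(x)}\int e^{-|x-\theta|^2/4}\,G(d\theta)\le \frac{Ce^{a|x|}}{m(x)}.$$
Since $m(x)\ge ce^{-|x|^2}$, the first assertion follows. The logarithm of $\varphi(x-\theta)/m(x)$ has gradient $\theta-\delta(x)$ and Laplacian $-\operatorname{div}\delta=-\gamma_G$. This gives (2.1), and (2.2) follows by Fubini's theorem. □

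### 2.1. Arbitrary priors

Define
$$m_a(x)=\int e^{-a|x-\theta|}\,G(d\theta),$$
which is finite when (1.1) holds with this $a$. We state the theorem and its consequences before turning to the proofs.

**Theorem 2.1.** *Let $G$ be any prior such that, for some $a>0$, $m_a$ is finite and has zero capacity. Then $\gamma_G$ is admissible.*

**Corollary 2.1.** *If $G$ satisfies (1.1) and (1.5), then $\gamma_G$ is admissible. In particular, (1.3) alone implies admissibility.*

Two kinds of examples illustrate the gain.

(i) Every prior with $G(B_r)=O(r^4)$ is covered. For $p\le4$ this includes all bounded densities, counting measure on $\mathbb Z^p$, and products of spike-and-slab priors with flat slabs. In any dimension it includes the flat prior on the vectors with at most four nonzero coordinates. It also includes the harmonic prior $|\theta|^{2-p}$, $p\ge3$. That prior is the subject of Lele's Corollary 2.2, although the second integral in (1.2) diverges at the origin.

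(ii) Priors with $G(B_r)\asymp r^4\log r$ satisfy (1.5) and violate (1.3). We shall see in Section 3 that in no dimension can $\log r$ be replaced by a higher power of $\log r$.

**Remark.** The usual form of Blyth's method averages the risk difference over the support of $G$. The resulting error contains first derivatives of the cutoff, and flatness is needed to make them small. We use in addition that the risk difference is nonpositive *near* the support. This controls a gradient term which cancels the first-order error exactly.

*Proof of Theorem 2.1.* Suppose that the risk of $\gamma_G+h$ is nowhere larger than that of $\gamma_G$. Then $Q(\theta)=E_\theta h^2$ is at most $4R(\gamma_G,\theta)$. We show that
$$\int_{B_R}Q\,dG\le C\,\mathcal E_{m_a}(\psi) \tag{2.3}$$
for every cutoff $\psi$ equal to $1$ on $B_{R+1}$, with $C$ depending only on $p$ and $a$. If $m_a$ has zero capacity, it follows that $Q(\theta)=0$ for some $\theta$. Then $h=0$ almost everywhere, which proves the theorem. The proof of (2.3) uses only the finiteness of $m_a$.

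Put $b=a+2$ and
$$u(\theta)=E_\theta[h(L-\gamma_G)],\qquad \Gamma(\theta)=E_\theta\big[(1+T(X))^2e^{2b|Z|}\big].$$
By assumption $0\le Q\le2u$. We shall use the bound
$$|L-\gamma_G|+|\delta(X)-\theta|\le C(1+T(X))(1+|Z|)^2. \tag{2.4}$$

*Step 1: the gradient of $u$.* We have
$$u(\theta+t)=E_\theta\Big[h\,\big(|\delta-\theta-t|^2-\gamma_G\big)\,e^{t\cdot Z-|t|^2/2}\Big].$$
For $|t|\le1$, the integrand and its first two derivatives in $t$ are bounded by $C|h|(1+T)e^{2|Z|}$. Hence $u$ is twice continuously differentiable, and
$$\nabla u(\theta)=E_\theta\big[h\{(L-\gamma_G)Z+2(\theta-\delta)\}\big]. \tag{2.5}$$
The Cauchy–Schwarz inequality and $Q\le 2u$ give
$$u(\theta)+\sup_{|t|\le1}|\nabla^2u(\theta+t)|\le C\{u(\theta)\Gamma(\theta)\}^{1/2}.$$
In particular, $u\le C_0\Gamma$.

We now argue as in the inequality of Glaeser (1963). Since $u\ge0$ everywhere, a Taylor expansion in the direction $-\nabla u$ gives
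$$\tau|\nabla u|\le u+C\tau^2(u\Gamma)^{1/2},\qquad 0<\tau\le1.$$
Taking $\tau=(u/C_0\Gamma)^{1/4}$ yields
$$|\nabla u|\le Cu^{3/4}\Gamma^{1/4}. \tag{2.6}$$
This also holds where $u=0$, because $u$ has a minimum there.

*Step 2: cancellation of the first-order term.* Let $\zeta$ be the convolution of $\psi$ with a fixed smooth probability density supported in $B_1$. Then $\zeta=1$ on $B_R$. Set $\phi=\zeta^4$ and
$$q(\theta)=\int e^{-a|\theta-y|}\big(|\nabla^2\psi|^2+|\nabla\psi|^4\big)(y)\,dy.$$
Then
$$\int q\,dG=\mathcal E_{m_a}(\psi),\qquad q(x)\le e^{a|x-\theta|}q(\theta),\qquad |\nabla^2\zeta|^2+|\nabla\zeta|^4\le Cq,$$
the last by Jensen's inequality.

For $y$ on the segment from $\theta$ to $\theta+z$, it follows that $\zeta(y)\le\zeta(\theta)+C|z|e^{a|z|/4}q(\theta)^{1/4}$. Since $|\nabla^2\phi|\le12\zeta^2(|\nabla^2\zeta|+|\nabla\zeta|^2)$, we obtain
$$|\nabla^2\phi(y)|\le C(1+|z|)^2e^{a|z|}\,(\zeta^2q^{1/2}+q)(\theta). \tag{2.7}$$

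Both $L-\gamma_G$ and $\theta-\delta$ have posterior mean zero. Therefore
$$\int E_\theta\big[h\{\phi(X)(L-\gamma_G)+2\nabla\phi(X)\cdot(\theta-\delta)\}\big]\,G(d\theta)=0.$$
Fubini's theorem applies here because $\phi$ has compact support and $h$ is locally square integrable. Using (2.5) and subtracting this identity gives
$$\int(\phi u+\nabla\phi\cdot\nabla u)\,dG=\int E_\theta[hS]\,G(d\theta),$$
where
$$S=\{\phi(\theta)+\nabla\phi(\theta)\cdot Z-\phi(X)\}(L-\gamma_G)+2\{\nabla\phi(\theta)-\nabla\phi(X)\}\cdot(\theta-\delta).$$
Both expressions in braces are controlled by $\nabla^2\phi$. By (2.4) and (2.7),
$$|S|\le C(1+T(X))\,e^{b|Z|}\,(\zeta^2q^{1/2}+q)(\theta).$$
Hence $|E_\theta[hS]|\le C(\zeta^2q^{1/2}+q)(u\Gamma)^{1/2}$. Together with (2.6) and $u\le C_0\Gamma$, this gives
$$\int\phi u\,dG\le C\int\Big\{(\phi u)^{3/4}(q\Gamma)^{1/4}+(\phi u)^{1/2}(q\Gamma)^{1/2}+q\Gamma\Big\}\,dG.$$
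The left side is finite, so Young's inequality yields
$$\int\phi u\,dG\le C\int q\Gamma\,dG. \tag{2.8}$$

*Step 3: removal of $\Gamma$.* Let $k=2b+a$. By Jensen's inequality, $(1+T(x))^2\le CE[e^{k|x-\theta|}\mid x]$. Comparing $q(\theta)$ with $q(x)$ twice, we get
$$
\begin{aligned}
\int q\Gamma\,dG&\le\int q(x)m(x)(1+T(x))^2\,E[e^{k|x-\theta|}\mid x]\,dx\\
&\le C\int q(x)m(x)\,E[e^{2k|x-\theta|}\mid x]\,dx\\
&\le C\int q(\theta)\,E_\theta e^{(2k+a)|Z|}\,G(d\theta)=C\,\mathcal E_{m_a}(\psi).
\end{aligned}
$$
Since $Q\le2u$ and $\phi=1$ on $B_R$, this and (2.8) prove (2.3). □

*Proof of Corollary 2.1.* For a weight $w$ put $e_k=16^{-k}\int_{2^k\le|x|\le2^{k+1}}w\,dx$. We first note that
$$\sum_k e_k^{-1}=\infty\quad\Longrightarrow\quad w\text{ has zero capacity}. \tag{2.9}$$
Fix a cutoff $\chi$ equal to $1$ on $B_1$ and to $0$ outside $B_2$. Let
$$\psi(x)=\sum_{k=n}^Nc_k\,\chi(2^{-k}x),\qquad c_k=e_k^{-1}\Big/\sum_{j=n}^Ne_j^{-1}.$$
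Then $\psi=1$ on $B_{2^n}$. The derivatives of the summands are supported on different shells and $c_k\le1$. Hence
$$\mathcal E_w(\psi)\le C\sum_{k=n}^N c_k^2e_k=C\Big/\sum_{j=n}^Ne_j^{-1},$$
which tends to zero as $N\to\infty$. This proves (2.9).

Choose $a$ so large that (1.1) holds with $a/4$ in place of $a$. If $|x|\le r$ and $|\theta|>2r$, then $e^{-a|x-\theta|}\le e^{-a|\theta|/4}e^{-a|x-\theta|/2}$. Thus $\int_{B_r}m_a\le C\{G(B_{2r})+1\}$. For $w=m_a$ and large $k$ this gives $e_k\le Cv_k$, where $v_k=16^{-k}G(B_{2^{k+2}})$. By monotonicity of $G(B_r)$, condition (1.5) is equivalent to divergence of $\sum v_k^{-1}$. Now (2.9) and Theorem 2.1 apply.

Finally, (1.3) implies (1.1), and by Tonelli's theorem it implies $\sum v_k/k^2<\infty$. Since $\sum1/k=\infty$, the Cauchy–Schwarz inequality forces $\sum v_k^{-1}$ to diverge. □

### 2.2. A converse for discrete priors

A set is *separated* if the distances between its distinct points are bounded away from zero. A marginal $m$ is *moderate* if for every $\kappa>0$ there is $C_\kappa$ such that
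$$m(x)\le C_\kappa e^{\kappa|x-y|}m(y)\qquad\text{for all }x,y.$$
No symmetry is involved, and $m$ may oscillate. For moderate $m$ and all $a>0$ and $k\ge1$,
$$m_a\asymp m,\qquad \varphi_2*G\le Cm,\qquad |\nabla^km|\le C_km. \tag{2.10}$$
Indeed, $m_a\asymp e^{-a|\cdot|}*m$, $\varphi_2*G=\varphi*m$ and $|\nabla^k\varphi|\le C_k\varphi_2$.

**Theorem 2.2.** *Suppose that $G$ has separated support and moderate marginal $m$. Then $\gamma_G$ is admissible if and only if $m$ has zero capacity.*

For $d>0$, let $G^{(d)}$ be the image of $G$ under rounding each coordinate down to a multiple of $d$. Let $m^{(d)}$ be its marginal.

**Corollary 2.2.** *Let $G$ be any prior with moderate marginal $m$, and let $d>0$. Then $m^{(d)}\asymp m$, and the following are equivalent:*

(a) *$m$ has zero capacity;*

(b) *$\gamma_{G'}$ is admissible for every prior $G'$ whose marginal is comparable to $m$;*

(c) *$\gamma_{G^{(d)}}$ is admissible.*

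Thus, among moderate marginals, Theorem 2.1 is the best possible sufficient condition that depends only on the order of magnitude of $m$.

The proof of Theorem 2.2 uses three lemmas. For a nonzero, finitely supported measure $J$, with $f=(\varphi*J)/m$, let
$$\mathcal B(J)=\int m\,\frac{(\Delta f)^2}{f}\,dx.$$
By (2.2), $-\mathcal B(J)$ is the minimum of $\int D(\theta,h)\,J(d\theta)$. It is attained at $h=\Delta f/f$, which has polynomial growth by Lemma 2.1. The first lemma is a version of the necessary condition of Stein (1955).

**Lemma 2.2.** *If $\gamma_G$ is admissible, then $\inf\mathcal B(J)=0$, where the infimum is over finitely supported $J$ with $J(\{0\})=1$.*

*Proof.* Suppose that the infimum exceeds $\varepsilon>0$. For a finite set $F\ni0$ and $\eta>0$, let $\mathcal S_{F,\eta}$ be the set of $h$ such that
$$D(\theta,h)+\varepsilon1_{\{\theta=0\}}\le\eta\qquad\text{for all }\theta\in F.$$
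Here $D=\infty$ if $E_\theta h^2=\infty$.

This set is nonempty. Otherwise, since $D$ is convex in $h$, separation in $\mathbb R^F$ gives a probability vector $\pi$ on $F$ with $\int D(\theta,h)\,\pi(d\theta)+\varepsilon\pi_0\ge\eta$ for all $h$ of polynomial growth. Taking $h=0$ shows that $\pi_0>0$. Then $J=\pi/\pi_0$ has $\mathcal B(J)<\varepsilon$, a contradiction.

Each $\mathcal S_{F,\eta}$ is convex and bounded in $L^2(\varphi\,dx)$, and it is closed by Fatou's lemma. It is therefore weakly compact. These sets have the finite intersection property, so they have a common point $h$. Then $\gamma_G+h$ dominates $\gamma_G$. □

The second lemma uses a standard construction from interpolation by band-limited functions.

**Lemma 2.3.** *Let $\Lambda$ be separated and let $\nu$ be a unit vector. There are a smooth function $s$, with $s=0$ and $\nabla s=\nu$ on $\Lambda$, and functions $k_0,k_1,k_2$, bounded uniformly in $\nu$, such that $s^i=\varphi_2*k_i$ for $i=0,1,2$.*

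*Proof.* Take a real, even Schwartz function $b$ with $b(0)=1$ and compactly supported Fourier transform. For bounded coefficients $\alpha_\lambda\in\mathbb R$ and $\beta_\lambda\in\mathbb R^p$, put
$$s(\theta)=\sum_{\lambda\in\Lambda}\{\alpha_\lambda+\Omega\,\beta_\lambda\cdot(\theta-\lambda)\}\,b(\Omega(\theta-\lambda)).$$
Consider the map $(\alpha_\lambda,\beta_\lambda)_\lambda\mapsto(s(\lambda),\Omega^{-1}\nabla s(\lambda))_\lambda$ on $\ell^\infty$. By separation and the rapid decay of $b$, it tends to the identity in operator norm as $\Omega\to\infty$. Fix $\Omega$ for which it is invertible, and solve for the required values.

The functions $1$, $s$ and $s^2$ are then bounded uniformly in $\nu$, and their Fourier transforms are supported in a fixed ball. Let $k_i$ be the convolution of $s^i$ with a real Schwartz function whose Fourier transform equals $e^{|\xi|^2}$ near that ball. □

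The third lemma is the main step. Because $J$ is nonnegative and $G$ is discrete, $f$ is convex up to errors of higher order. Its Laplacian then controls its whole Hessian.

**Lemma 2.4.** *Under the assumptions of Theorem 2.2 there are $t\ge1$, $\kappa>0$ and $C$ with the following property. For every nonzero, finitely supported $J$, the function $\Psi=e^{-\kappa|\cdot|}*\varphi_t*f$ satisfies*
$$\int m\left(\frac{|\nabla^2\Psi|^2}{\Psi}+\frac{|\nabla\Psi|^4}{\Psi^3}\right)dx\le C\,\mathcal B(J).$$

*Proof.* By (2.10) and $m\ge ce^{-|x|}$, the function $f$ is a Schwartz function. Let $\Lambda$ be the support of $G$.

*Step 1: test functions.* Fix a unit vector $\nu$ and take $s$ and $k_i$ from Lemma 2.3. For $y\in\mathbb R^p$ let
$$K_i(x)=2^{p/2}e^{-|x-y|^2/2}\,k_i(2x-y).$$
Completing the square gives
$$P_i(\theta):=E_\theta K_i(X)=s(\theta)^ie^{-|\theta-y|^2/4}.$$
Put $W(y)=\int e^{-|\theta-y|^2/4}\,G(d\theta)$, which is at least $m(y)$, and
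$$\mu_i^y(x)=\frac{m(x)K_i(x)}{W(y)},\qquad A_i(y)=\int f\mu_i^y\,dx=\frac1{W(y)}\int P_i\,dJ.$$
Since $m$ is moderate, $|\mu_i^y(x)|\le C\varphi_2(x-y)$. Since $J\ge0$,
$$A_0\ge0,\qquad A_2\ge0,\qquad A_1^2\le A_0A_2. \tag{2.11}$$

For a polynomial $\pi$ of degree at most two, differentiation under the integral gives
$$E_\lambda[\pi K_i]=\big(\pi+\tfrac12\Delta\pi\big)P_i+\nabla\pi\cdot\nabla P_i+\tfrac12\operatorname{tr}(\nabla^2\pi\,\nabla^2P_i),$$
with the right side evaluated at $\lambda$. At $\lambda\in\Lambda$ we have $P_1=P_2=0$ and $\nabla P_2=0$, while
$$\nabla P_1=\nu\, e^{-|\lambda-y|^2/4},\qquad \nabla^2P_2=2\nu\nu^Te^{-|\lambda-y|^2/4}.$$
Integration against $G$ therefore gives
$$\int\pi\mu_2^y\,dx=\partial_\nu^2\pi\quad(\deg\pi\le2),\qquad\int\pi\mu_1^y\,dx=\partial_\nu\pi\quad(\deg\pi\le1). \tag{2.12}$$

*Step 2: the Hessian.* Let $t\ge1$, $\kappa=t^{-1/2}$ and $\Phi=\varphi_t*f$. Fix $x_0$ and write
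$$\|F\|=\int|F(y)|\,e^{-\kappa|y-x_0|}\,dy.$$
Translation by $z$ multiplies this norm by at most $e^{\kappa|z|}$. Until $t$ is fixed, constants are independent of $t$, as well as of $x_0$, $\nu$ and $J$.

The heat equation gives
$$\Phi-f=\frac12\int_0^t\varphi_\sigma*\Delta f\,d\sigma,\qquad \Phi=\varphi_t*\Phi-\frac12\int_t^{2t}\varphi_\sigma*\Delta f\,d\sigma.$$
Differentiate the second identity three times. In its first term place one derivative on $\varphi_t$, and in the integral place all three on $\varphi_\sigma$. For $0<\sigma\le2t$ we have $\int|\nabla^k\varphi_\sigma|e^{\kappa|z|}\,dz\le C_k\sigma^{-k/2}$. Hence
$$\|\Phi-f\|\le Ct\|\Delta f\|,\qquad\|\Delta\Phi\|\le C\|\Delta f\|,\qquad\|\nabla^3\Phi\|\le Ct^{-1/2}\big(\|\nabla^2\Phi\|+\|\Delta f\|\big).$$

In the definition of $A_2(y)$, write $f=(f-\Phi)+\Phi$ and expand $\Phi$ to second order about $y$. By (2.12) and the Gaussian bound on $\mu_2^y$,
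$$|A_2(y)-\partial_\nu^2\Phi(y)|\le C\int\varphi_2(z)\Big\{|f-\Phi|(y+z)+|z|^3\int_0^1|\nabla^3\Phi(y+\sigma z)|\,d\sigma\Big\}\,dz.$$
Consequently
$$\|A_2-\partial_\nu^2\Phi\|\le C\rho,\qquad\text{where }\rho=t^{-1/2}\|\nabla^2\Phi\|+t\|\Delta f\|.$$

Complete $\nu$ to an orthonormal basis. The corresponding functions $A_2$ are nonnegative, and their sum is within $C\rho$ of $\Delta\Phi$ in norm. So each has norm at most $C\rho$, and $\|\partial_\nu^2\Phi\|\le C\rho$. As $\nu$ is arbitrary, polarization gives $\|\nabla^2\Phi\|\le C\rho$. We now fix $t$ so large that the term $t^{-1/2}\|\nabla^2\Phi\|$ can be absorbed on the left. This yields
$$\|\nabla^2\Phi\|+\|A_2\|\le C\|\Delta f\|. \tag{2.13}$$

*Step 3: the gradient.* A first-order expansion and (2.12) give, in the same way,
$$\|A_1-\partial_\nu\Phi\|\le C\big(\|f-\Phi\|+\|\nabla^2\Phi\|\big)\le C\|\Delta f\|.$$
Also $\|A_0\|\le C\|f\|$. By (2.11), (2.13) and the Cauchy–Schwarz inequality,
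$$\|\nabla\Phi\|\le C\|f\|^{1/2}\|\Delta f\|^{1/2}+C\|\Delta f\|.$$
When $\|\Delta f\|>\|f\|$ we use instead the bound $\|\nabla\Phi\|\le C\|f\|$. In both cases
$$\|\nabla\Phi\|^2\le C\|f\|\,\|\Delta f\|. \tag{2.14}$$

At the point $x_0$ we have $\Psi=\|\Phi\|\ge c\|f\|$ and $|\nabla^k\Psi|\le\|\nabla^k\Phi\|$. By (2.13) and (2.14),
$$\left(\frac{|\nabla^2\Psi|^2}{\Psi}+\frac{|\nabla\Psi|^4}{\Psi^3}\right)(x_0)\le C\,\frac{\|\Delta f\|^2}{\|f\|}\le C\left\|\frac{(\Delta f)^2}{f}\right\|.$$
Integrate against $m(x_0)\,dx_0$ and use $e^{-\kappa|\cdot|}*m\le Cm$, which holds because $m$ is moderate. □

*Proof of Theorem 2.2.* Sufficiency follows from Theorem 2.1 and (2.10).

Suppose that $\gamma_G$ is admissible, and fix $R$. If $J(\{0\})=1$, then $f\ge\varphi/m$. Hence $\Psi\ge c_R>0$ on $B_R$, with $c_R$ independent of $J$. Also, $\Psi$ is smooth and tends to zero at infinity.

Let $H$ be smooth and nondecreasing, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Then $\psi=H(\Psi/c_R)$ is a cutoff equal to $1$ on $B_R$. Its derivatives vanish unless $c_R/2\le\Psi\le c_R$. Lemma 2.4 therefore gives $\mathcal E_m(\psi)\le C_R\,\mathcal B(J)$, and Lemma 2.2 makes the right side arbitrarily small. □

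*Proof of Corollary 2.2.* If $\tau(\theta)$ is the bounded displacement caused by rounding, then
$$m^{(d)}(x)/m(x)=E\big[e^{\tau\cdot(x-\theta)-|\tau|^2/2}\mid x\big].$$
By (2.10), $E[e^{k|x-\theta|}\mid x]$ is bounded in $x$ for every $k$. This bounds the ratio above, and Jensen's inequality bounds it below. So $m^{(d)}\asymp m$, and (b) implies (c).

A marginal comparable to $m$ is itself moderate. Hence (a) implies (b) by Theorem 2.1 and (2.10), and (c) implies (a) by Theorem 2.2. □

## 3. Role of the differential inequality

If $v\in C^2$, and $v/m$, $\nabla v/m$ and $\Delta v/m$ have polynomial growth, then (2.1) and Green's formula give
$$D(\theta,v/m)=E_\theta\left[\frac{v^2/m-2\Delta v}{m}\right]. \tag{3.1}$$
This is the origin of (1.4). We now examine how far that inequality describes admissibility.

Call a positive continuous function $\omega$ on $[0,\infty)$ *doubling* if $\omega(r)\le C\omega(s)$ whenever $\frac12\le(1+r)/(1+s)\le2$. Such a function satisfies $\omega(r)\le C(1+|r-s|)^N\omega(s)$ for some $N$. A marginal comparable to $\omega(|x|)$ is therefore moderate.

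**Theorem 3.1.** *Let $G$ be a prior with $m(x)\asymp\omega(|x|)$, where $\omega$ is doubling. Suppose that $p\ne2$, or that $G$ has separated support. Then $\gamma_G$ is admissible if and only if*
$$I:=\int_1^\infty\frac{r^{3-p}}{\omega(r)}\,dr=\infty.$$

For example, counting measure on $\mathbb Z^p$ gives an admissible loss estimator exactly when $p\le4$. Rounding the density $(1+|\theta|)^{4-p}\log^\beta(e+|\theta|)$ gives a prior with $G(B_r)\asymp r^4\log^\beta r$, whose loss estimator is inadmissible for every $\beta>1$. Thus the logarithmic exponent allowed by (1.5) is sharp in every dimension.

*Proof.* For $w=m$ we have $e_k\asymp2^{k(p-4)}\omega(2^k)$. If $I=\infty$, then (2.9), (2.10) and Theorem 2.1 give admissibility.

Suppose that $I<\infty$. If $\psi$ is a cutoff equal to $1$ on $B_1$ and $|\xi|=1$, then
$$1=\left(\int_1^\infty(r-1)\,\partial_r^2\psi(r\xi)\,dr\right)^2\le I\int_1^\infty|\nabla^2\psi(r\xi)|^2\,\omega(r)\,r^{p-1}\,dr.$$
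Integration over $\xi$ shows that $m$ does not have zero capacity. Theorem 2.2 then settles the case of separated support.

For $p\ne2$ we solve (1.4), following Johnstone (1988) and Fourdrinier and Strawderman (2003). Put
$$F(r)=\frac{(1+r)^{4-2p}}{\omega(r)},\qquad v'(r)=r^{1-p}\int_0^rF(s)s^{p-1}\,ds.$$
Normalize $v$ by $v(0)=0$ if $p=1$, and by $v(\infty)=0$ if $p\ge3$. As a radial function, $v$ is $C^2$ and $\Delta v=F$. Since $I<\infty$, the integral defining $v'$ is bounded in $r$, so $|v|\le C(1+r)^{2-p}$. Hence $v^2/m\le CF$. By (3.1), $D(\theta,\varepsilon v/m)<0$ for all $\theta$ when $\varepsilon>0$ is small. □

The restriction in the plane cannot be removed. Write $\langle x\rangle=(e+|x|^2)^{1/2}$.

**Theorem 3.2.** *Let $p=2$ and $1<\beta\le3$, and let $G$ have density $g(\theta)=\langle\theta\rangle^2\log^\beta\langle\theta\rangle$. Then the following hold.*

(a) *$\gamma_G$ is admissible.*

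(b) *For every $d>0$, $\gamma_{G^{(d)}}$ is inadmissible, although $m^{(d)}\asymp m$.*

(c) *For every $d>0$, the inequality $2\Delta v\ge v^2/m^{(d)}$ has no nonzero locally square integrable solution in the sense of distributions.*

*Proof.* We have $m^{(d)}\asymp m\asymp g$, and $I<\infty$ because $\beta>1$. So (b) follows from Theorem 3.1.

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\psi_n(x)=\chi(n^{-1}\log\log|x|)$ for $|x|>e$, and $\psi_n=1$ otherwise. Let $\phi_n=\psi_n^4$. Since $\log|x|$ is harmonic in the plane,
$$|\Delta\psi_n|+|\nabla\psi_n|^2\le\frac{C}{n|x|^2\log^2|x|},$$
and the left side vanishes unless $n\le\log\log|x|\le2n$. As $\beta\le3$,
$$\int g\,\frac{(\Delta\phi_n)^2}{\phi_n}\,dx\le\frac C{n^2}\int_{e^n}^{e^{2n}}s^{\beta-4}\,ds\le\frac Cn, \tag{3.2}$$
where $0/0$ is read as $0$.

If $v$ solves the inequality in (c), then testing with $\phi_n$ and applying the Cauchy–Schwarz inequality gives
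$$\int\frac{\phi_nv^2}{m^{(d)}}\,dx\le4\int m^{(d)}\frac{(\Delta\phi_n)^2}{\phi_n}\,dx\longrightarrow0.$$
Hence $v=0$, which proves (c).

For (a), suppose that $D(\theta,h)\le0$ for all $\theta$. Apply (2.3) with $\psi(x)=\chi(|x|/(R+1))$. This gives $\int_{B_R}Qg\,d\theta\le C\log^\beta R$ for large $R$. The left side is at least $c\int_{B_{R-1}}h^2m\,dx$. Summing over dyadic shells, we obtain
$$\int m\,h^2\langle x\rangle^{-1}\,dx<\infty. \tag{3.3}$$

Let $J_n(d\theta)=\phi_n(\theta)g(\theta)\,d\theta$, and write $(\varphi*J_n)/m=\phi_n+r_n$. Then
$$m(x)r_n(x)=\int g(x+z)\{\phi_n(x+z)-\phi_n(x)\}\,\varphi(z)\,dz.$$
For $k\le3$, uniformly in $n$,
$$|\nabla^kg|+|\nabla^km|\le Cg\langle x\rangle^{-k},\qquad|\nabla^k\phi_n|\le C\langle x\rangle^{-k}.$$
Replacing $x$ by $x+z$ changes these bounds by at most a fixed power of $\langle z\rangle$. Differentiation under the integral and the mean value theorem therefore give
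$$|\nabla^kr_n|\le C\langle x\rangle^{-k-1},\qquad k\le2.$$
By dominated convergence, $r_n$ and $\Delta r_n$ also tend to zero pointwise.

Now (2.2) and $2|h\Delta\phi_n|\le\frac12h^2\phi_n+2(\Delta\phi_n)^2/\phi_n$ give
$$0\ge\int D(\theta,h)\,J_n(d\theta)\ge\frac12\int mh^2\phi_n\,dx-2\int m\frac{(\Delta\phi_n)^2}{\phi_n}\,dx+\int m\,(h^2r_n-2h\Delta r_n)\,dx.$$
The middle term on the right tends to zero by (3.2). The last integrand is bounded by $Cm(h^2\langle x\rangle^{-1}+\langle x\rangle^{-5})$, which is integrable by (3.3) and the form of $g$. So the last term tends to zero as well. Hence $\int mh^2\phi_n\,dx\to0$, and $h=0$ almost everywhere. □

## 4. Concluding remarks

Theorem 3.2 marks a difference from point estimation. By Brown's theorem, rounding a prior with moderate marginal never affects the admissibility of the posterior mean. It can destroy the admissibility of the posterior expected loss, however fine the grid, and the differential inequality does not detect the change.

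The same example shows that zero capacity is not necessary for every prior. We have not characterized admissibility for all priors outside the classes in Theorems 2.2 and 3.1. We also do not know whether Theorem 2.2 extends to marginals that vary at an exponential rate, or whether similar results hold in the Poisson and gamma problems considered by Lele (1993).
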